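# Truthful Federated Learning Without Money

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents draw data from different distributions, a planner who knows those distributions can meet every agent's PAC accuracy target at a small fraction of the cost of training alone. Procaccia, Shao, and Shapira elicit the distributions by reimbursing every sample. We ask what a planner can achieve if it makes no payments and verifies no reports. With one shared model, truthfulness forces an approximation ratio of $\Omega(1/\varepsilon)$. If each agent's model may be trained on a different part of the data, the best deterministic ratio scales as $1/\sqrt\varepsilon$. Randomization removes the dependence on $\varepsilon$. For $k$ agents with equal costs, a finite class $\mathcal H$, and constant confidence, we give a mechanism that is truthful in expectation, meets every target in every realization, and has ratio $O(k\log(k|\mathcal H|))$. We prove that this ratio is optimal, and that the mechanism's reliance on binding participation, control over sampling, and superpolynomial computation is unavoidable, the last unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

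## 1 Introduction

Federated learning (FL) is most valuable when the participants differ. A condition that one hospital sees once a year may be routine at another, so a few records from the second can replace years of collection at the first. To exploit this, a planner must know who sees what. The agents hold that information, and they have reason to distort it, since it determines how much data each must supply.

Procaccia, Shao, and Shapira (2025) formalize this problem. Each agent wants error at most $\varepsilon$ on its own distribution with confidence $1-\delta$. Their planner assigns sample counts using a linear program (LP) and secures honest reports by the *pay-what-you-contribute* (PWYC) rule, which refunds each agent's cost. They also show that, under certain conditions, no other payment rule works.

Many federations, such as medical and academic consortia, cannot pay for data. Their planner still has one instrument: it decides whose samples go into whose model. This leads to our question: *can control over access to data take the place of payments?* The difficulty is that a report describes both what an agent needs and what it can supply to others, so one lie affects everyone's assignment. Moreover, the planner cannot keep an agent from using its own samples.

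**Our Results.** Section 2 extends the model to let the planner withhold data. Section 3 shows that neither randomization nor withholding suffices alone. With a shared model, every truthful mechanism has ratio $\Omega(1/\varepsilon)$ (Theorem 1). With withholding, a flat quota reduces the dependence to $1/\sqrt\varepsilon$, and no deterministic mechanism improves on this by more than logarithmic factors (Theorem 2). Section 4 combines the two tools in our main result, the *random-cap mechanism* (Theorem 3). For equal costs and $|\mathcal H|\ge k$, its ratio is $O(k)$ times the factor $1+\ln|\mathcal H|/\ln(1/\delta)$ of the LP behind PWYC. Section 5 proves a matching lower bound (Theorem 4) and shows that three assumptions behind the mechanism are necessary (Theorem 5). As a by-product, we raise the lower bound of Procaccia et al. on the price of stability from $\Omega(\log(1/\varepsilon))$ to $\Omega(1/\varepsilon)$ (Corollary 1).

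**Related Work.** Blum et al. (2021) introduced contribution games with accuracy thresholds and proved an $\Omega(\sqrt k)$ price of stability. Procaccia et al. (2025) added private distributions and payments. Theirs is the closest work, and we know of no earlier guarantee without payments in their model.

Rewarding agents with data or accuracy is an established idea. Karimireddy et al. (2022) tie model quality to contributions. Hakim, Papadimitriou, and Yannakakis (2026) obtain truthfulness from one-for-one exchange, an idea our definition of a cap borrows. Both assume exchangeable data. Chen, Zhu, and Kandasamy (2023) and Clinton et al. (2025) treat mean estimation, where it is public who can sample what, and they check submissions against one another. Capitaine et al. (2024) handle a private scalar data quality without transfers by estimating it from samples. In our setting the whole distribution is private, and assignments never depend on the realized samples.

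We follow the agenda of approximate mechanism design without money (Procaccia and Tennenholtz, 2009). The random cap adapts the random price of Becker, DeGroot, and Marschak (1964), and surplus samples play the role of burnt money (Hartline and Roughgarden, 2008). In settings with payments, Cohen et al. (2023) use exclusion to handle interdependent values, and Dobzinski and Dughmi (2009) separate truthfulness in expectation from universal truthfulness.

## 2 Model

### 2.1 Setup and Learning Protocol

**Agents and data.** There are $k\ge2$ agents, a hypothesis class $\mathcal H$ on a domain $\mathcal X$, and parameters $\varepsilon\le1/4$ and $\delta\le1/2$. We write $\ell=\ln(1/\delta)$. To avoid measurability issues, $\mathcal X$ or $\mathcal H$ is countable. Agent $i$ has a private distribution $\mathcal D_i$ on $\mathcal X$ and pays $c_i>0$ per sample.

**Accuracy targets.** A *bundle* $z\in\mathbb N^k$ consists of $z_j$ independent samples from each $\mathcal D_j$, and its size is $|z|=\sum_jz_j$. It *satisfies* agent $i$ if, for every target $h^\star\in\mathcal H$, with probability at least $1-\delta$ every consistent hypothesis has error at most $\varepsilon$ on $\mathcal D_i$.

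Say that $i$ *needs* a set $S$ if $\mathcal D_i(S)>\varepsilon$. Then $z$ satisfies $i$ exactly when, for every $h^\star$, with probability at least $1-\delta$ the sample hits all the disagreement sets $\{h\ne h^\star\}$ that $i$ needs. Enlarging a bundle preserves this property.

Let $N$ be a number of own samples that satisfies an agent whatever its distribution. For finite classes we take $N=\lceil(\ln|\mathcal H|+\ell)/\varepsilon\rceil$. For VC dimension $d$, one can take $N=O((d\ln(1/\varepsilon)+\ell)/\varepsilon)$ (Blumer et al., 1989). We use the self-sufficiency assumption of Procaccia et al., applied to $N$ and with a margin of two.

**Assumption 1.** $2c_iN\le1$ for every $i$.

### 2.2 Mechanisms Without Money

**Outcomes and utilities.** An *outcome* consists of contributions $m\in\mathbb N^k$ and, for each agent $i$, a bundle $z^i\le m$ on which its model is trained. Own samples cannot be withheld, so $z^i_i=m_i$. The utility of agent $i$ is
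$$\mathbf 1[z^i\text{ satisfies }i]-c_im_i,$$
evaluated under the true distributions. The outcome has a *shared model* if $z^i=m$ for all $i$. As in Procaccia et al., agents draw exactly the prescribed samples.

**Truthfulness.** A *mechanism* maps reported distributions to a lottery over outcomes, each of which must satisfy every agent under the reported distributions. It is *truthful* if no agent can raise its expected utility by misreporting while the others report honestly. This is the usual notion when payoffs depend on others' private information, and it is the guarantee that the argument for PWYC provides. A mechanism is *universally truthful* if it is a mixture of deterministic truthful mechanisms.

**Social cost.** Let $\mathrm{OPT}$ be the least cost $c^\top m$ of a bundle that satisfies everyone. A mechanism has *ratio* $\alpha$ if $\mathbb E[c^\top m]\le\alpha\,\mathrm{OPT}$ whenever $\mathrm{OPT}>0$. Our bounds involve
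$$\kappa=\frac{\sum_ic_i}{\min_ic_i},\qquad \rho=1+\frac{\varepsilon N+\ln k}{\ell}.$$
With equal costs $\kappa=k$, and we then measure cost in samples. Asking everyone for $N$ samples is truthful and has ratio $\kappa N$. This is the baseline of no collaboration.

## 3 The Inefficiency of Shared Models and Deterministic Rules

Suppose two hypotheses differ at a single point $x$. An agent with mass $2\varepsilon$ on $x$ needs $\Theta(\ell/\varepsilon)$ samples alone, while one sample from an agent with mass $1$ on $x$ satisfies everybody. An efficient mechanism therefore cannot ask much of an agent who claims mass $1$. With a shared model, this limits what it can ask of anyone.

**Theorem 1 (Shared models).** *For equal costs and the two-hypothesis class above, every truthful shared-model mechanism has ratio at least $\ell/(8\varepsilon)$.*

Withholding helps. In the *flat-quota mechanism*, every agent receives exactly $T=\lceil\sqrt N\rceil$ samples from each other agent. It contributes the least $m_i\ge T$ that makes the resulting bundle satisfy it.

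**Theorem 2 (Deterministic mechanisms).** *The flat-quota mechanism is truthful and has ratio $\kappa\lceil\sqrt N\rceil$. Conversely, fix $\delta$. For all small $\varepsilon$ there is a setting with equal costs and $k,\log|\mathcal H|=O(\log(1/\varepsilon))$ in which every universally truthful mechanism has ratio $\Omega\bigl(\varepsilon^{-1/2}/\log^2(1/\varepsilon)\bigr)$.*

The lower bound uses a family of instances that returns in Section 5. Let $\mathcal X=\{o,x_1,\dots,x_d\}$, and let $\mathcal H_d$ contain all binary labelings with $h(o)=0$. Agent $0$, the *generalist*, has mass $2\varepsilon$ on every $x_j$. Agent $j\in[d]$ is a *specialist* of real *difficulty* $n_j\ge1$, with mass $1-\delta^{1/n_j}$ on $x_j$. All remaining mass is on $o$.

A specialist is satisfied by any $m_j\ge n_j$ of its own samples. The generalist must see every point, so it wants the specialists to sample more than that. Put $\theta=\ln(4/3)/\ell$, and call specialist $j$ *tight* if $m_j\le(1+\theta)n_j$.

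**Lemma 1.** *If an outcome satisfies the generalist and two specialists are tight, then $m_0\ge\delta/(20\varepsilon)$.*

*Proof.* A tight specialist misses its point with probability at least $\delta^{1+\theta}=3\delta/4$. The generalist draws one of the two points with probability at most $4\varepsilon m_0$. Hence
$$1-\delta\le(1-3\delta/4)^2+4\varepsilon m_0\le1-6\delta/5+4\varepsilon m_0.\qquad\square$$

A specialist whose difficulty lies just below a contribution it could obtain by lying must be tight. Appendix A shows that a deterministic mechanism cannot avoid this for many specialists at once.

## 4 Coordination by Lottery

We now combine withholding with randomization.

**Theorem 3 (Main result).** *Under Assumption 1, for every $\mathcal H$, $k$, $\varepsilon$, and $\delta$ there is a truthful mechanism with ratio $O(\kappa\rho)$. The mechanism does not need to know the costs.*

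For finite classes $\rho=O(1+\ln(k|\mathcal H|)/\ell)$, which is independent of $\varepsilon$. For VC dimension $d$ we get $\rho=O(1+(d\ln(1/\varepsilon)+\ln k)/\ell)$.

### 4.1 Levels and Rebalancing

We summarize each agent's demand by one number and charge it, in samples, according to that number.

**Definition 1 (Caps and levels).** A bundle $z$ *fits under the cap $u$* for agent $i$ if $|z|\le u$ and $|z|-z_i\le u/2$. The *level* $\tau_i$ is the least integer $u\ge1$ such that some bundle that fits under $u$ for $i$ satisfies $i$.

An agent that understates its level will be left unsatisfied if it is held to a cap below its true level. This deters lying, but it raises a supply problem. A low-level agent $j$ contributes little, while a high-level agent's bundle may call for many of $j$'s samples. We cannot simply bill $j$ for those samples, because $j$'s report influences the levels of the others. The following lemma shows that such demands can be removed without exceeding the cap.

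**Lemma 2 (Rebalancing).** *Let $\tau_i\le u<K\le\ell/(24\varepsilon)$, and define*
$$r(g)=\Bigl\lceil2+\frac2\ell\ln\frac{8kK}{g+1}\Bigr\rceil .$$
*Some bundle $w$ satisfies $i$, fits under $u$ for $i$, and obeys*
$$|w|\le2\tau_i,\qquad w_j\le8\,r(u-\tau_i)\,\tau_j+16k\quad\text{for all }j\ne i.$$

The lemma rests on a special feature of the PAC game: an agent needs every set that it hits often. So $j$'s samples serve two purposes. They hit sets that $j$ needs, which a few copies of $j$'s own small bundle also do. They also hit other sets, but at a rate of at most $\varepsilon$, and the loss from dropping them can be made up by enlarging the rest of the bundle. Appendix B gives the proof.

### 4.2 The Random-Cap Mechanism

Set
$$\Lambda=\Bigl\lceil24+\frac{104\ln k}{\ell}\Bigr\rceil,\qquad K=\Bigl\lfloor\min\Bigl\{\frac{\ell}{24\varepsilon},\frac N\Lambda\Bigr\}\Bigr\rfloor .$$
If $K=0$, then $N=O(\rho)$ and the baseline proves Theorem 3. Assume $K\ge1$, so that $N/K=O(\rho)$.

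Let $\tau_j^{-i}\ge\tau_j$ be the level of $j$ when bundles may contain no samples of $i$. From the reports, compute
$$t_i=\min\{\tau_i,K\},\qquad b_i=\min\Bigl\{16k,\ 2\max_{j\ne i}\tau_j^{-i}\Bigr\}.$$
The surcharge $b_i$ does not depend on agent $i$'s report. The mechanism proceeds as follows.

1. Draw a cap $u$ uniformly from $\{0,\dots,K-1\}$. Agent $i$ is *active* if $t_i\le u$.
2. For each active agent $i$, order the bundle $w^i(u)$ given by Lemma 2.
3. An active agent $i$ contributes $m_i(u)=\max_{j\text{ active}}w^j_i(u)$. Its model is trained on these samples and on those ordered for it from the others.
4. An inactive agent's model is trained on its own samples. Its contributions at the $t_i$ caps where it is inactive are integers, fixed in advance and as equal as possible, such that
$$\mathbb E_u[m_i(u)]=\frac{2N}{K}\,t_i+b_i.\tag{1}$$

**Lemma 3.** *Every inactive agent contributes at least $N$ samples, all orders can be filled, and every agent is satisfied under the reported distributions. The final bundle of every active agent fits under $u$ for that agent.*

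We prove Lemma 3 in Appendix B.

*Proof of Theorem 3.* Suppose the others are honest and a lie changes $t_i$ from $t$ to $t'$. Honesty satisfies $i$ at every cap. If $t'\ge t$, then by (1) the lie saves nothing.

If $t'<t$, the lie saves $2Nc_i(t-t')/K\le(t-t')/K$. At each cap $u$ with $t'\le u<t$, the liar is active and its bundle fits under $u$. Its true level exceeds $u$, so it is not satisfied. It therefore loses at least $(t-t')/K$, and the mechanism is truthful.

For the ratio, let $m^\star\ne0$ be optimal. It fits under $2|m^\star|$ for every agent, so $t_i\le2|m^\star|$. Also $|m^\star|\sum_ic_i\le\kappa\,\mathrm{OPT}$. The first terms of (1) thus cost at most $(4N/K)\kappa\,\mathrm{OPT}$ in total.

If $m_i^\star=0$, then $m^\star$ shows that $b_i\le4|m^\star|$. Otherwise $b_i\le16k\,m_i^\star$. The surcharges therefore cost at most $(4\kappa+16k)\mathrm{OPT}\le20\kappa\,\mathrm{OPT}$. $\square$

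## 5 What Does Money Still Buy?

### 5.1 A Matching Lower Bound

PWYC does not lose the factor $\kappa$. Without money, both $\kappa$ and $\rho$ are lost, even with unlimited computation.

**Theorem 4 (Optimality).** *For every $k\ge2$ and every integer $n\ge\ln k$, there is a class with $|\mathcal H|\le k16^n$ on which, for all costs, every truthful mechanism has ratio at least*
$$\min\Bigl\{\frac1{16k\varepsilon},\ \frac{\kappa}{192}\Bigl(1+\frac n\ell\Bigr)\Bigr\}.$$
*For sufficiently small $\varepsilon$, this is $\Omega(\kappa\rho)$.*

The instance has one agent whose data help everyone but who needs nothing, so withholding gives the planner no hold on it. Proofs for this section are in Appendix C.

### 5.2 Participation, Control, and Computation

The random cap may ask an agent for more than it would spend alone. It assumes that agents cannot sample privately after seeing the outcome. It also computes levels exactly. Giving up any one of these features restores a polynomial dependence on $1/\varepsilon$.

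**Theorem 5.** *Fix $\delta$ and let costs be equal.*

*(a) Suppose each agent's expected utility must be at least its utility from training alone. Then every mechanism, truthful or not, has ratio $\Omega(1/\varepsilon)$ for $k=3$ and the class $\mathcal H_2$.*

*(b) Suppose no agent may gain by misreporting and then privately adding its own samples. Then the best ratio for $k=3$ and $\mathcal H_2$ is $\Theta(1/\sqrt\varepsilon)$, attained by the flat quota.*

*(c) Let $k=2$, $\delta=1/2$, and $\gamma>0$. Suppose a truthful mechanism has ratio $\varepsilon^{\gamma-1}\mathrm{poly}(|\mathcal H|)$, and its running time and contributions are polynomial in $1/\varepsilon$ and the size of the explicitly given instance. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The instance in (a) also applies to the uncoordinated game, in which agents choose their contributions and share one model. The price of stability of that game is the cost of its cheapest Nash equilibrium divided by $\mathrm{OPT}$.

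**Corollary 1.** *For fixed $\delta$, three agents with equal costs, and the class $\mathcal H_2$, the worst-case price of stability is $\Theta(1/\varepsilon)$. The lower bound covers all mixed equilibria of an instance that also has a pure one.*

## 6 Discussion

We close with the scope of these results and the cases they leave open.

**Where the savings come from.** Collaboration saves samples in two ways: agents with the same needs can split the work, and agents with different data can trade. Splitting saves a factor of up to $k$, and trading can save a factor of order $1/\varepsilon$. The random cap recovers the second saving. It gives up the first, and Theorem 4 shows that a factor of $k$ must be lost in the worst case.

**Threshold utilities.** Theorem 3 uses the all-or-nothing payoff of the PAC game, under which a small shortfall forfeits the whole benefit. Theorem 5(b) shows what happens when a shortfall can be repaired at cost. Intermediate penalties remain to be studied.

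**Small federations.** The lower bound in Theorem 2 uses logarithmically many agents. We do not know the best deterministic ratio when both $k$ and $\mathcal H$ are fixed, nor the exact dependence on $k$ in Theorems 1 and 2.

## A Details and Proofs for Section 3

Throughout the appendices we use $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

### A.1 Proof of Theorem 1

Identify each distribution with its mass $p_i$ on $x$. Fix honest reports of the others, at least one of which exceeds $\varepsilon$. We claim that $\mathbb E[m_i]$ does not depend on $p_i$.

Type $0$ is always satisfied, so by truthfulness it has the smallest expected contribution of all types. Conversely, when $i$ reports $0$, every outcome must hit $x$ with probability at least $1-\delta$ using only the others' samples. The model is shared, so these outcomes satisfy $i$ whatever its type. No type therefore contributes more than type $0$ in expectation, which proves the claim.

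Now take the profile $(2\varepsilon,2\varepsilon,0,\dots,0)$. Changing either of the first two entries to $1$ makes $\mathrm{OPT}=1$. By the claim, $\mathbb E[m_1],\mathbb E[m_2]\le\alpha$. Every outcome has $(1-2\varepsilon)^{m_1+m_2}\le\delta$, so $2\alpha\ge\ell/(4\varepsilon)$. $\square$

### A.2 Proof of Theorem 2

**Upper bound.** Every report gives agent $i$ the same number of samples from each other agent and an own contribution of at least $T$. Honesty selects the least such contribution that satisfies $i$. It is at most $N$, so it yields positive utility, and honesty is optimal.

If an optimal vector has all entries at most $T$, everyone contributes $T$ and the cost is at most $\kappa T\,\mathrm{OPT}$. Otherwise $\mathrm{OPT}\ge T\min_ic_i$, and the cost is at most $N\sum_ic_i\le\kappa T\,\mathrm{OPT}$.

**Lower bound.** Use $\mathcal H_d$ with $d=\lceil4\log_{1+\theta}(1/\varepsilon)\rceil$ and $k=d+1$. Let $U$ be uniform on $\{x_1,\dots,x_d\}$. With probability at least $1-\delta$, a set of $B=\lceil d\ln(d/\delta)\rceil$ samples from $U$ contains every $x_j$. So every profile containing $U$ has $\mathrm{OPT}\le B$.

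We may assume $\alpha\le\varepsilon^{-1/2}$. Let $Y=4\alpha B$, and let $L$ be the number of powers of $1+\theta$ in $[1,Y]$. For small $\varepsilon$ we have $L\le d/4$. Draw the difficulties $n_j$ independently and uniformly from these powers, and independently draw a deterministic mechanism from the mixture.

Let $y_j$ be the contribution that $j$ would be assigned if it reported $U$. It is independent of $n_j$, and Markov's inequality gives $\Pr[y_j>Y]\le1/4$. If $y_j=0$, then in that outcome only the generalist can draw $x_j$, which forces $m_0\ge1/(4\varepsilon)$. Hence $\Pr[y_j=0]\le4\varepsilon\alpha B\le1/4$ for small $\varepsilon$.

It follows that $n_j\le y_j\le(1+\theta)n_j$ with probability at least $1/(2L)$. In that event, reporting $U$ would satisfy $j$. Truthfulness then gives $m_j\le y_j$, so $j$ is tight.

The number $Z$ of tight specialists thus obeys $d/(2L)\le\mathbb E Z\le1+d\Pr[Z\ge2]$, whence $\Pr[Z\ge2]\ge1/(4L)$. By Lemma 1, the expected cost is at least $\delta/(80\varepsilon L)$.

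On the other hand, $\lceil Y\ln(d/\delta)/\ell\rceil$ samples from each specialist satisfy everyone, so $\mathrm{OPT}=O(\alpha B^2)$ on all these profiles. Therefore $\alpha^2B^2L=\Omega(1/\varepsilon)$. Since $B\sqrt L=O(\log^2(1/\varepsilon))$, the bound follows. $\square$

## B Details and Proofs for Section 4

### B.1 Deleting and Scaling Samples

For a family $\mathcal F$ of sets, let $f_{\mathcal F}(z)$ be the probability that the bundle $z$ misses at least one member of $\mathcal F$.

**Lemma 4.** *(a) Suppose no agent in $J$ needs any member of $\mathcal F$, and let $z^\circ$ be $z$ with its coordinates in $J$ set to zero. Then $f_{\mathcal F}(z^\circ)\le f_{\mathcal F}(z)\exp\bigl(2\varepsilon\sum_{j\in J}z_j\bigr)$.*

*(b) For every real $\lambda\ge1$, we have $f_{\mathcal F}(\lceil\lambda z\rceil)\le f_{\mathcal F}(z)^\lambda$, with rounding taken coordinatewise.*

Part (b) is a discrete analogue of a classical property of coherent systems (Birnbaum, Esary, and Marshall, 1966).

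*Proof.* (a) Condition on a realization of $z^\circ$ that misses some $S\in\mathcal F$. Each deleted sample independently misses $S$ with probability at least $1-\varepsilon\ge e^{-2\varepsilon}$.

(b) We use the inequality of Finner (1992). Suppose events $E_a$ depend on subsets $I_a$ of a finite collection of independent variables, and weights $\omega_a\in(0,1]$ satisfy $\sum_{a:\,v\in I_a}\omega_a\le1$ for every variable $v$. Then $\Pr[\bigcap_aE_a]\le\prod_a\Pr[E_a]^{\omega_a}$.

The case $z=0$ is trivial. Otherwise, let $I_1,\dots,I_A$ be all the ways of choosing, for every $j$, exactly $z_j$ of agent $j$'s $\lceil\lambda z_j\rceil$ samples. Let $E_a$ be the event that the samples in $I_a$ miss a member of $\mathcal F$. Each $E_a$ has probability $f_{\mathcal F}(z)$, and all of them occur if the whole bundle misses a member. Each sample lies in at most $A/\lambda$ of the $I_a$, so the weights $\omega_a=\lambda/A$ are admissible. $\square$

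### B.2 Proof of Lemma 2

For each agent $j$, fix a bundle $v^j$ that satisfies $j$ and fits under $\tau_j$ for $j$. Write $z=v^i$, $t=\tau_i$, $g=u-t$, and $r=r(g)$.

**Construction.** Start with $y=z$ and $J=\emptyset$. While some $j\notin J\cup\{i\}$ has $y_j>4r\tau_j+8k$, add $j$ to $J$ and add $rv^j$ to $y$. If $J$ stays empty, take $w=z$.

Otherwise, let $y'$ be the final $y$ with each coordinate $j\in J$ lowered to $r\tau_j$. Put $\Delta=\frac12\sum_{j\in J}y_j$. Coordinates of $y$ only grow, so $\Delta>4k$ and
$$|y'|\le|z|+\sum_{j\in J}(2r\tau_j-y_j)\le|z|-\Delta.$$
In particular, $\tau_j\le\Delta\le t<K$ for every $j\in J$.

Let $z^\circ$ be $z$ with its coordinates in $J$ set to zero, so that $z^\circ\le y'$. Define
$$G=g+\Delta\le u,\qquad s=\frac G{2K}\le\frac12,\qquad w=y'+\lceil sz^\circ\rceil .$$

**Size.** Since $w\le2y'$, both displayed bounds in the lemma hold. Using $st\le G/2$, $k\le G/4$, and $y_i'\ge z_i$, we get
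$$|w|\le t-\Delta+st+k\le t-\Delta+G=u,$$
$$|w|-w_i\le\frac t2-\Delta+\frac{st}2+k\le\frac t2-\Delta+\frac G2\le\frac u2 .$$
So $w$ fits under $u$ for $i$. It remains to show that $w$ satisfies $i$. Fix a target $h^\star$, and split its disagreement sets into two kinds.

**Sets needed by an agent in $J$.** For $j\in J$, let $J_j=\{q\in J:\tau_q<\tau_j\}$. Let $\mathcal F_j$ consist of the sets needed by $j$ and by no agent in $J_j$. Every set needed by an agent in $J$ lies in some $\mathcal F_j$, as one sees by taking such an agent of least level.

Let $\bar v^j$ be $v^j$ with its coordinates in $J_j$ set to zero. By Lemma 4(a),
$$f_{\mathcal F_j}(\bar v^j)\le\delta e^{2\varepsilon K}\le\delta^{1/2}.$$
Moreover $y'\ge r\bar v^j$. Indeed, $y'_q=y_q\ge rv^j_q$ for $q\notin J$, and $y'_q=r\tau_q\ge r\tau_j\ge rv_q^j$ for $q\in J\setminus J_j$. By Lemma 4(b), a union bound, and the choice of $r$, the bundle $w$ misses a set of this kind with probability at most
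$$k\delta^{r/2}\le\frac{\delta(g+1)}{8K}\le\frac{\delta s}4.\tag{2}$$

**The remaining sets.** Let $\mathcal F$ consist of the sets needed by $i$ and by no agent in $J$. We have $\sum_{j\in J}z_j\le2\Delta\le4Ks$, so Lemma 4(a) gives $f_{\mathcal F}(z^\circ)\le\delta e^{8\varepsilon Ks}$. Since $w\ge\lceil(1+s)z^\circ\rceil$, Lemma 4(b) gives
$$f_{\mathcal F}(w)\le\delta^{1+s}e^{12\varepsilon Ks}\le\delta^{1+s/2}\le\delta\Bigl(1-\frac s4\Bigr).\tag{3}$$
The second step uses $K\le\ell/(24\varepsilon)$. The third uses $\delta\le1/2$ and $2^{-a}\le1-a/2$ for $a\in[0,1]$.

The bounds (2) and (3) sum to $\delta$. The construction of $w$ did not depend on $h^\star$, so $w$ satisfies $i$. $\square$

### B.3 Proof of Lemma 3

An active agent has $t_i=\tau_i$. For each cap $u$ with an active agent, let $g(u)=\min_{j\text{ active}}(u-\tau_j)$. The function $r$ is nonincreasing. For active $i\ne j$, Lemma 2 therefore gives
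$$w^j_i(u)\le\min\{8r(g(u))t_i+16k,\ 2\tau_j\}\le8r(g(u))t_i+b_i .$$
Also $w^i_i(u)\le2t_i$. Hence $m_i(u)\le8r(g(u))t_i+b_i$ whenever $i$ is active.

Each value of $g$ occurs at no more than $k$ caps. If we sort the caps by $g$, the $a$-th one has $g+1\ge a/k$. Using $\sum_{a=1}^K\ln(K/a)\le K$ and $k\ge2$,
$$\sum_ur(g(u))\le\sum_{a=1}^K\Bigl(3+\frac2\ell\ln\frac{8k^2K}a\Bigr)\le K\Bigl(3+\frac{13\ln k}\ell\Bigr)\le\frac{\Lambda K}8 .$$

Agent $i$'s contributions at its active caps thus sum to at most $\Lambda Kt_i+Kb_i\le Nt_i+Kb_i$. Equation (1) prescribes a total of $2Nt_i+Kb_i$ over all caps. At least $Nt_i$ remains for the $t_i\ge1$ inactive caps, so each receives at least $N$.

An inactive agent is therefore satisfied by its own samples. It can also fill every order, since orders have size at most $u<N$. An active agent fills every order by the definition of $m_i(u)$, and its final bundle contains $w^i(u)$, so it is satisfied.

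Finally, an active agent $i$ receives at most $u/2$ samples from others. If $m_i(u)=w^i_i(u)$, its final bundle is $w^i(u)$. Otherwise $m_i(u)=w^j_i(u)\le u/2$ for some active $j\ne i$. In both cases the final bundle fits under $u$. $\square$

## C Details and Proofs for Section 5

### C.1 Proof of Theorem 4

We may assume $1\le\alpha\le1/(16k\varepsilon)$. Number the agents $0,\dots,k-1$ so that agent $0$ is cheapest.

**Construction.** The domain consists of a point $o$, markers $x_0,\dots,x_{k-1}$, and disjoint sets $R_1,\dots,R_{k-1}$ of $4n$ points each. The hypotheses form $k$ groups. Group $0$ contains only $h_0$, the indicator of $\{x_0\}$. Group $i\ge1$ contains the indicators of $\{x_i\}\cup A$ for all $A\subset R_i$ with $|A|=3n$.

Agent $i\ge1$ spreads mass $2\varepsilon$ uniformly on $R_i$. Agent $0$ has mass $\varepsilon/2$ on each marker. All remaining mass is on $o$.

**The optimum.** Two hypotheses in group $i\ge1$ differ only on at most $2n$ points of $R_i$, which have mass at most $\varepsilon$. So seeing the marker of the target's group gives every agent error at most $\varepsilon$. Hence $\mathrm{OPT}\le c_0\lceil2\ell/\varepsilon\rceil\le3c_0\ell/\varepsilon$.

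**Agent 0 contributes little.** Any two hypotheses differ on at most two markers, so agent $0$ is always satisfied. If it reports the uniform distribution on the markers, the optimum becomes at most $c_0\lceil k\ell\rceil\le2c_0k\ell$. Truthfulness gives $\mathbb E[m_0]\le2\alpha k\ell\le\ell/(8\varepsilon)$. With probability at least $1/2$, therefore, $m_0\le\ell/(4\varepsilon)$.

**The others contribute a lot.** Fix such an outcome, an agent $i\ge1$, and the target $h_0$. Agent $0$ misses both $x_0$ and $x_i$ with probability $(1-\varepsilon)^{m_0}\ge\sqrt\delta$. Let $Z\sim\mathrm{Bin}(m_i,2\varepsilon)$ count the samples in $R_i$. If both markers are missed and $Z\le n$, some hypothesis in group $i$ is consistent and has error $3\varepsilon/2$ on $\mathcal D_i$. By independence, $\Pr[Z\le n]\le\sqrt\delta$.

Markov's inequality now gives $2\varepsilon m_i\ge n(1-\sqrt\delta)\ge n/4$. From $\Pr[Z=0]\le\sqrt\delta$ we get $m_i\ge\ell/(8\varepsilon)$. Together, $m_i\ge(n+\ell)/(16\varepsilon)$.

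Since $\sum_{i\ge1}c_i\ge\kappa c_0/2$, the expected cost is at least $\kappa c_0(n+\ell)/(64\varepsilon)$. Dividing by the bound on $\mathrm{OPT}$ proves the displayed inequality. For this class $\rho=O(1+n/\ell)$. $\square$

### C.2 Proof of Theorem 5(a) and Corollary 1

Take the generalist and two specialists of difficulty $1$. The vector $(0,2,2)$ satisfies everyone because $2\delta^2\le\delta$, so $\mathrm{OPT}\le4$.

If an outcome satisfies the generalist and $m_1+m_2\le2$, then $m_0\ge\delta/(20\varepsilon)$. Indeed, either both specialists are tight and Lemma 1 applies, or one contributes nothing and $m_0\ge1/(4\varepsilon)$. The constraint in (a) gives $\mathbb E[m_1+m_2]\le2$, so $m_1+m_2\le2$ with probability at least $1/3$. The ratio is at least $\delta/(240\varepsilon)$.

In the uncoordinated game, contributing more than one sample is strictly dominated for a specialist. In any equilibrium, the generalist thus gets utility at most $0$ from any $m_0<\delta/(20\varepsilon)$, and positive utility from $m_0=N$. So every equilibrium costs at least $\delta/(20\varepsilon)$. A pure equilibrium exists: the specialists contribute nothing, and the generalist contributes the least amount that satisfies it.

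For the upper bound, actions above $N$ are strictly dominated in every instance. Hence a mixed equilibrium exists and costs at most $3N=O(1/\varepsilon)$. $\square$

### C.3 Proof of Theorem 5(b)

The argument for the flat quota in Appendix A.2 is unaffected by private sampling.

For the lower bound, take $U$ and $B$ as in Appendix A.2 with $d=2$. Give both specialists difficulty $n=\lceil5\alpha B/\theta\rceil$. The vector $(0,2n,2n)$ satisfies everyone, so $\mathrm{OPT}=O(\alpha)$. A specialist can report $U$ and privately add $n$ samples, so
$$\mathbb E[m_j]\le n+\alpha B\le(1+\theta/5)n.$$

Consider an outcome with $m_0<\delta/(20\varepsilon)$. The generalist's own samples miss $x_j$ with probability at least $0.95$. Hence $0.95\,\delta^{m_j/n}\le\delta$, which gives $m_j\ge(1-\theta/5)n$ for both specialists. By Lemma 1, one of them exceeds $(1+\theta)n$, so $m_1+m_2\ge(2+4\theta/5)n$.

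By Markov's inequality, such outcomes have probability at most $(2+2\theta/5)/(2+4\theta/5)$, a constant below $1$. Therefore $\mathbb E[m_0]=\Omega(1/\varepsilon)$, and $\alpha^2=\Omega(1/\varepsilon)$. $\square$

### C.4 Proof of Theorem 5(c)

We reduce from Hitting Set: given nonempty sets $S_1,\dots,S_q\subseteq R$ and $1\le s\le|R|$, decide whether $s$ points meet all the sets.

Let $\mathcal X=R\cup\{x,o\}$. Let $\mathcal H$ contain the zero function and the indicators of the sets $S_a\cup\{x\}$. Choose an inverse-polynomial $\varepsilon$ such that $T=\lceil\alpha s\rceil$ satisfies $4T\varepsilon<1$, where $\alpha$ is the assumed bound on the ratio. Agent $2$ has all its mass on $o$.

**Monotonicity.** For a distribution $\mathcal D$ of agent $1$, let $\nu(\mathcal D)$ be the least number of own samples that satisfies it, and let $V(\mathcal D)=\mathbb E[m_1]$. Every outcome has $m_1\ge\nu(\mathcal D)$, and $V(\mathcal D)\le\alpha\nu(\mathcal D)$ when $\nu(\mathcal D)>0$. If $\nu(\mathcal D)\le\nu(\mathcal D')$, then reporting $\mathcal D'$ always satisfies type $\mathcal D$. Truthfulness gives $V(\mathcal D)\le V(\mathcal D')$.

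**Construction.** Let $\eta=\varepsilon/(4(T|R|)^{s+1})$. For each integer $n\in[s,T]$, find by binary search a rational $p_n$ of polynomial length with
$$1+\eta^s/2\le2(1-p_n)^n\le1+\eta^s .$$
Then $p_n\ge1/(4n)>\varepsilon\ge\eta^s$.

Let $\mathcal P_n$ have mass $p_n$ on $x$ and the rest on $o$. The inequalities above give $\nu(\mathcal P_n)=n+1$. Obtain $\mathcal Q_n$ from $\mathcal P_n$ by moving mass $(1-p_n)\eta$ from $o$ to each point of $R$. The mass of $R$ is at most $\varepsilon$, so the only needed disagreement sets are the $S_a\cup\{x\}$. Hence the zero function is the worst target, and $\nu(\mathcal Q_n)\le n+1$.

With $n$ samples, $\mathcal Q_n$ fails with probability $(1-p_n)^n(1-\pi_n)$. Here $\pi_n$ is the probability that the sample contains a hitting set, given that it misses $x$.

- In a yes-instance, $\pi_n\ge\eta^s$, so $\nu(\mathcal Q_n)\le n$.
- In a no-instance, $\pi_n\le(T|R|\eta)^{s+1}\le\eta^s/4$, so $\nu(\mathcal Q_n)=n+1$.

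**Decision.** Let $W=\sum_{n=s}^T\bigl(V(\mathcal P_n)-V(\mathcal Q_n)\bigr)$. In a no-instance, monotonicity gives $W=0$. In a yes-instance, it gives $V(\mathcal Q_n)\le V(\mathcal P_{n-1})$ for $n>s$, and so
$$W\ge V(\mathcal P_T)-V(\mathcal Q_s)\ge T+1-\alpha s\ge1 .$$
Contributions are polynomially bounded, so polynomially many runs of the mechanism estimate $W$ within $1/3$ with high probability. This places Hitting Set in $\mathrm{BPP}$. $\square$
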